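\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}

\begin{document}

\title{Distribution of Eigenvalues in the Multidimensional Hatano--Nelson Model\\ with Singular Site and Bond Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study non-reciprocal nearest-neighbour random operators with periodic boundary conditions in dimension $d\ge2$. We prove that the eigenvalue distribution converges in probability to a non-random limit, the Brown measure. The imaginary vector potential is arbitrary, the hopping amplitudes may be random, and the disorder need not have a density: Bernoulli laws are allowed. We assume that sites and bonds carry independent variables with translation-invariant laws, that the site potential is not constant, and that the potential, the amplitudes and their inverses have a fractional moment. For $d=2$ the two amplitudes of a bond must be independent. The proof shows that on a torus of side $L$ the resolvent at any fixed energy has norm at most $\exp(L^{1+\varepsilon})$ with probability tending to one.
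\end{abstract}

\maketitle

{\bf 1}. Hatano and Nelson \cite{HN} introduced the Anderson model with an imaginary vector potential to describe the depinning of flux lines. In one dimension its eigenvalue distribution was found by Goldsheid and Khoruzhenko \cite{GK}. For stationary coefficients with logarithmic moments, the potential of the eigenvalues on a ring tends to $\max(a,\Phi(z))$. Here $\Phi$ is the potential of a Hermitian reference problem, and $a$ is the larger of the two mean logarithms of the hopping amplitudes. No smoothness of the disorder is required. Finer one-dimensional results were obtained in \cite{GK2,GS}.

These proofs rest on $2\times2$ transfer matrices. For strips, the determinant has been related to the Lyapunov exponents in \cite{Mol,SH}. In higher dimensions one expects that periodic samples are described by the Brown measure \cite{Br} of the infinite-volume operator, see \cite{Pav}, but we know of no published proof for the Hatano--Nelson model. There are two difficulties. The matrix is not similar to a symmetric one by a diagonal transformation, so its left and right approximate null vectors might occupy different parts of the sample. Also, a discrete potential offers no continuous parameter to average over. In this paper we deal with both, for site and bond disorder together.

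Let $d\ge2$, $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, $N=L^d$, and
\begin{equation}\label{H}
(H\psi)(x)=q_x\psi(x)-\sum_{y\sim x}t_{xy}\psi(y),\qquad x\in\mathbb T .
\end{equation}
The coefficients are complex and their laws do not depend on $L$. Expectation is written $\langle\cdot\rangle$. We assume the following.
\begin{itemize}
\item[(i)] The $q_x$ are independent, identically distributed and not almost surely constant.
\item[(ii)] The pairs $(t_{x,x+e_j},t_{x+e_j,x})$ are independent of each other and of the $q_x$, with law depending only on $j$. If $d=2$, the two members of each pair are independent.
\item[(iii)] For some $\alpha\in(0,1]$, the averages of $|q_x|^\alpha$, $|t_{xy}|^{\alpha}$ and $|t_{xy}|^{-\alpha}$ are finite.
\end{itemize}
The site-random model of \cite{HN} is the case $t_{x,x\pm e_j}=e^{\pm g_j}$, $g\in\mathbb R^d$.

Put $M=H-z$. The empirical distribution of the singular values of $M$ has a non-random limit $\mu_z$; this elementary fact is recalled in Section 2. Let $\nu_L$ be the empirical distribution of the eigenvalues of $H$, and let
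\[
F_L(z)=\frac1N\log|\det M|,\qquad F(z)=\int\log s\,d\mu_z(s).
\]

{\bf Theorem.} {\it Let $d\ge2$ and assume (i)--(iii). For every $z\in\mathbb C$, $F(z)$ is finite and $F_L(z)\to F(z)$ in probability as $L\to\infty$. The measures $\nu_L$ converge weakly, in probability, to the probability measure $\nu=(2\pi)^{-1}\nabla^2F$.}

For bounded coefficients $\nu$ is, by definition, the Brown measure of the operator (\ref{H}) on $\ell^2(\mathbb Z^d)$. We keep this name in general.

We follow Girko's reduction to singular values \cite{Gir}. The use of unique continuation together with changes of single Bernoulli variables goes back to Bourgain and Kenig \cite{BK}. Ding and Smart \cite{DS} proved probabilistic unique continuation on $\mathbb Z^2$, and Li \cite{Li} strengthened it. From \cite{DS} we borrow the linear dependence of a solution on the potentials along a diagonal. We also use a version of the cone property of \cite{LZ}. Probabilistic unique continuation in all dimensions was recently obtained in \cite{LLZ}; see also \cite{Full}. Our Lemma 3 is a statement of that type. The further steps needed here are a Harnack inequality in measure (Lemma 4), a proof that approximate solutions fill the whole torus (Lemma 6), and an algebraic argument for invertibility (Section 6).

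\smallskip

{\bf 2}. We first deduce the Theorem from two estimates. Fix $z$ and the constants
\[
\sigma_0=\frac1{400d},\qquad \kappa=\frac{\sigma_0}{24},\qquad 0<\sigma\le\frac{\kappa}{20d^2}.
\]
Let $s_j$ be the singular values of $M$, and put
\[
\eta_L=\exp(-L^{1-\sigma}),\qquad k_L=\sum_j\frac{\eta_L^2}{s_j^2+\eta_L^2}.
\]

{\bf Proposition.} {\it Under the assumptions of the Theorem, with probability tending to one,}
\begin{align}
k_L&\le L^{d-1-\kappa/2},\label{count}\\
\|M^{-1}\|&\le\exp(L^{1+2\sigma}).\label{least}
\end{align}

{\it Proof of the Theorem.} For bounded coefficients, the moments $N^{-1}\tr(M^*M)^k$ converge by the law of large numbers, and this gives $\mu_z$. In general, deleting the large entries is a perturbation of small relative rank, so $\mu_z$ still exists as a limit in probability. Since $\sum s_j^\alpha\le\sum|M_{xy}|^\alpha$, for each fixed $\eta\in(0,1)$ we have, in mean,
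\[
F_{L,\eta}:=\frac1{2N}\log\det(M^*M+\eta^2)\longrightarrow F_\eta:=\frac12\int\log(s^2+\eta^2)\,d\mu_z .
\]
Also $F_\eta\downarrow F$ as $\eta\downarrow0$.

Let $T$ be the block of $M^*M+\eta^2$ on a cube $\Omega$ of side $L-2$. Its law is the same on every torus of side at least $L$. Tile a much larger torus by copies of $\Omega$ and apply Fischer's inequality. In the limit this gives $\langle\log\det T\rangle\ge2|\Omega|F_\eta$. On $\mathbb T$, the Schur complement of $T$ is at least $\eta^2$, so
\begin{equation}\label{sz}
F_{L,\eta}\ge\frac1{2N}\log\det T-\frac{2d}{L}|\log\eta| .
\end{equation}
For a unit lattice vector $e$, the submatrix of $M$ with rows $\Omega-e$ and columns $\Omega$ is triangular. Hence $\det T\ge\prod_{x\in\Omega}|t_{x-e,x}|^2$, and (\ref{sz}) yields
\begin{equation}\label{a}
F(z)\ge\max_e\langle\log|t_{0,e}|\rangle>-\infty .
\end{equation}

Taking $\eta=\eta_L$ in (\ref{sz}), we get $\liminf\langle F_{L,\eta_L}\rangle\ge F$. On the other hand $F_{L,\eta_L}\le F_{L,\eta}$ for every fixed $\eta$ and large $L$. Therefore $F_{L,\eta_L}\to F$ in mean. The inequality $\log(1+y)\le\frac{y}{1+y}(1+\log(1+y))$ gives
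\[
0\le F_{L,\eta_L}-F_L\le\frac{k_L}{2N}\bigl(1+\log(1+\|M^{-1}\|^2)\bigr).
\]
By the Proposition this is $O(L^{2\sigma-\kappa/2})=o(1)$ with probability tending to one. Thus $F_L(z)\to F(z)$.

By Weyl's inequality, $\langle\int|\zeta|^\alpha d\nu_L\rangle$ is bounded. So the $\nu_L$ are tight, and $\langle F_L^2\rangle$ has bounded integrals over compact sets. It follows that $F_L\to F$ in $L^1_{\rm loc}(\mathbb C)$, in mean. Taking Laplacians completes the proof. $\square$

\smallskip

{\bf 3}. Sections 3--6 prove the Proposition. We begin with some conventions.

With probability $1-o(1)$, all the $|q_x|$ and $|t_{xy}|^{\pm1}$ are at most $L^{(d+1)/\alpha}$. We condition on this event, which preserves independence and translation invariance. The letters $c,C$ denote positive constants independent of $L$, and $L$ is large. Put $r=\lceil\log^2L\rceil$. Lengths and the parameters $a,b,\Delta$ below are integers, with integer parts omitted, so a union bound over them costs a power of $L$. The transpose $M^T$ satisfies (i)--(iii), so every statement applies to it too.

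We use a Bernoulli decomposition, as in \cite{AGKW}. Choose two discs $D_1,D_2$ charged by the law $\mu$ of $q_x$, strictly separated by a line. Let $\mu_i$ be the restriction of $\mu$ to the half-plane containing $D_i$, minus $\frac12\mu|_{D_i}$. Then
\[
\mu=(\mu_1+\tfrac12\mu|_{D_2})+(\mu_2+\tfrac12\mu|_{D_1}).
\]
Select a bracket, sample one point from each of its summands, and then choose between the two points. In this way, conditionally on auxiliary independent data, $q_x$ takes two values at distance at least $\rho$, each with probability at least $\rho$. Here $\rho>0$ is independent of $L$.

Let $M^x$ be obtained from $M$ by {\em flipping} $q_x$ to its other value. An event is at most $1/\rho$ times more likely for $M^x$ than for $M$. For any vectors $u,w$,
\begin{equation}\label{pair}
\rho\,|u(x)w(x)|\le|w^TMu|+|u^T(M^x)^Tw| .
\end{equation}

Let $B$ be a cube of side $R\le L$, and let $\partial B$ consist of its two outermost layers. For $rR\le b\le L^2$, call $u$ a {\em $b$-solution} in $B$ if $|u|\le1$ on $B$ and $|Mu|\le e^{-b-rR}$ at the sites whose neighbours all lie in $B$. Put
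\[
D(u)=\{x\in\partial B:|u(x)|>e^{-b-rR}\}.
\]
Fix a unit lattice vector $e$ and a set $D\subset\partial B$. Extend $f\in\mathbb C^D$ by zero to $\partial B$, and then to $B$ by solving the equation $(Mu)(x)=0$ for $u(x+e)$. Write $\lambda_y(f)$ for the resulting value at $y$. Each step of this recursion loses a factor at most $L^C$. Hence $\|\lambda_y\|\le e^b$, and a $b$-solution with $D(u)\subset D$ satisfies
\begin{equation}\label{app}
|u(y)-\lambda_y(u|_D)|\le e^{-b}.
\end{equation}

Choose a unit lattice vector $e'\perp e$ and a length $h$, and put
\[
J(y)=\{y-e-j(e+e'):0\le j<h\}.
\]
If $J(y)+e\subset B\setminus\partial B$, then
\begin{equation}\label{seg}
\lambda_y=\lambda^0+\sum_{x\in J(y)}c_xq_x\lambda_x,\qquad|c_x|\ge L^{-Ch}.
\end{equation}
Here $c_x$ depends only on $y$ and the hopping amplitudes, while $\lambda^0$ and the $\lambda_x$ do not involve the potentials on $J(y)$. To see this, consider the coordinate $x\cdot(e-e')$. Among the sites used to compute $u(x+e)$, only $x-e'$ has the same coordinate as $x+e$; the others have a smaller one. Thus $\lambda_y$ involves only potentials at sites where both this coordinate and $x\cdot e$ are smaller than at $y$. Substituting the recursion $h$ times gives (\ref{seg}).

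By an {\em ordered list} we mean distinct sites $y_1,y_2,\dots$ for which (\ref{seg}) holds, sorted by $y\cdot e$, such that either $h=1$ or all the sites lie in one coset of $(3h\mathbb Z)^d$. The potential $q_x$ affects only sites $y$ with $|y-x|_\infty\le(y-x)\cdot e$, and in the next layer only $x+e$. So the potentials on $J(y_i)$ do not enter formula (\ref{seg}) for any earlier site of the list.

{\bf Lemma 1.} {\it Fix $B$, $b$, a set $D$ of size $n$, an ordered list, thresholds $\theta_i\in[e^{-b},1]$, a gap $\Delta\ge hr$, and $m\ge1$. Say that $u$ drops at $y_i$ if $|u|\ge e^\Delta\theta_i$ at $m$ or more sites of $J(y_i)$. Let $s\ge20nb/(\rho\Delta)$. The probability that some $b$-solution has $D(u)\subset D$, satisfies $|u(y_i)|\le\theta_i$ for all $i$, and drops at least $s$ times, is at most $\min\{e^{-cs},(C/m)^{s/4}\}$.}

{\it Proof.} We use the volume argument of the ellipsoid method. Put $A_i=I+\sum_{k\le i}\theta_k^{-2}\lambda_{y_k}^*\lambda_{y_k}$ and $\|\lambda\|_i^2=\lambda A_i^{-1}\lambda^*$. Then
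\[
\det A_i=\bigl(1+\theta_i^{-2}\|\lambda_{y_i}\|_{i-1}^2\bigr)\det A_{i-1},\qquad\det A_i\le e^{5nb}.
\]
Call step $i$ {\em successful} if $\|\lambda_{y_i}\|_{i-1}\ge e^{\Delta/4}\theta_i$. There are at most $10nb/\Delta\le\rho s/2$ such steps. Call it {\em active} if $\|\lambda_x\|_{i-1}\ge e^{\Delta/2}\theta_i$ for $m$ sites $x\in J(y_i)$. If $u$ is as in the statement, then $f=u|_D$ has $f^*A_if\le5N$ by (\ref{app}). So each drop makes the corresponding step active.

Condition on everything except the two-point choices on the sets $J(y_i)$, and reveal these sets in order. Whether step $i$ is active is known before it is taken. If it is, choose $f$ with $f^*A_{i-1}f=1$ and $|\lambda_x(f)|\ge L^{-C}\|\lambda_x\|_{i-1}$ for all $x\in J(y_i)$; a random direction will do. By (\ref{seg}), $\lambda_{y_i}(f)$ is a sum of independent terms, $m$ of which take two values at distance at least $10e^{\Delta/4}\theta_i$. So the step fails with probability at most $1-\rho$.

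It also fails with probability at most $C/\sqrt m$. This follows by applying the Kolmogorov--Rogozin inequality \cite{Ro} to the real or the imaginary part. That inequality says that if $m$ of the independent real summands give mass at most $1-\rho$ to every interval of length $l$, then the sum gives such intervals mass at most $C/\sqrt{\rho m}$.

On the event in question, at most $\rho s/2$ of the first $s$ active steps succeed. Binomial tail bounds give the result. $\square$

For a $b$-solution put $\varphi=\max(\log|u|,-b)$ and $\varphi_k(x)=\max_{|y-x|_1\le k}\varphi(y)$.

{\bf Lemma 2.} {\it With probability $1-O(1/L)$, the following holds for all $B$, $b$ and all $b$-solutions $u$ in $B$.

(a) Let $n=|D(u)|$, and let $V$ be the number of sites of $B$ where $|u|>e^{-b}$. Summing over the edges of $B$ at distance at least $2r$ from its complement,
\[
\sum_{x\sim y}|\varphi_r(x)-\varphi_r(y)|\le r^C(V+nb).
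\]

(b) If $R\ge\sqrt L$ and $\Delta\ge bL^{-4\sigma_0}$, then $|\varphi(x)-\varphi(y)|>2\Delta$ on at most $R^dL^{-4\sigma_0}$ edges of $B$.}

{\it Proof.} (a) If $n=0$, then $\varphi$ is constant by (\ref{app}). Let $n\ge1$. It suffices to bound the sum of the jumps $j(x)=\varphi_{r+1}(x)-\varphi_r(x)$. Jumps smaller than $2r^3$ contribute at most $r^CV$. By dyadic summation, it remains to show that for $r^3\le\Delta\le b$ at most $r^Ck$ sites have $j(x)\ge\Delta$, where $k=\lceil nb/\Delta\rceil\ge n$.

Let $j(x)\ge\Delta$ and $\theta=\exp\lceil\varphi_r(x)\rceil$. Some $y$ with $|y-x|_1=r+1$ has $|u(y)|\ge e^{\Delta-1}\theta$. Choose $e$ with $(x-y)\cdot e\ge r/d$. The equation at $y+e$ produces a site $y'=y+e+e''$, $e''\perp e$, with $|u(y')|\ge L^{-C}|u(y)|$. This site lies on the same sphere, because $|u|\le\theta$ inside it. Repeating, we find $r/(2d)$ sites with $|u|\ge e^{\Delta/2}\theta$ on the half-sphere
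\[
\{y:|y-x|_1=r+1,\ (x-y)\cdot e\ge1\}.
\]
For {\em every} $y$ on this half-sphere we have $|u(y+e)|\le\theta$.

If there are more than $r^Ck$ such centres $x$, then $k$ of them are $3r$-separated and share the same $e$. Apply Lemma 1 with $h=m=1$, gap $\Delta/2$ and $s=kr/(2d)$ to the list of all the corresponding sites $y+e$. The probability is at most $e^{-ckr}$. There are only $L^{Ck}$ choices of $B,b,\Delta,D$, the centres and the thresholds, so (a) follows.

(b) Put $\delta=L^{-8\sigma_0}/(4d)$, $h=\delta^{-6}$ and $m=\delta h/8$. If (b) fails, there are $e$, a threshold $\theta=e^{-i\Delta}\in[e^{-b},1]$, and a set $Y$ of $\delta R^d$ sites with
\[
|u(y)|\le\theta,\qquad|u(y-e)|\ge e^\Delta\theta\qquad(y\in Y).
\]
Cut the lines of direction $e+e'$ in $B$ into at most $2R^d/h$ pieces of at most $h$ sites. Discard the first $m$ points of $Y$ in each piece, and all points within $2h$ of $\partial B$. At least $\delta R^d/2$ points remain, and $u$ drops at each of them. Some coset of $(3h\mathbb Z)^d$ contains $s=\delta R^d/(2(3h)^d)$ of these points.

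Lemma 1 applies with $D=\partial B$, since $s\ge R^dL^{-1/4}$ and $nb/\Delta\le CR^{d-1}L^{4\sigma_0}$. A coset has at most $(C/\delta)^s$ subsets of size $s$ in $B$. The total probability is at most $L^C(C/\delta)^s(C/m)^{s/4}\le L^C(C\delta^{1/4})^s$. $\square$

The next two lemmas hold deterministically on the event of Lemma 2.

{\bf Lemma 3.} {\it For each $\varepsilon>0$ there is $K$ with the following property. Let $\sqrt L\le h\le L/4$ and $3rh\le a\le L^{3/2}$. Suppose that $|u|\le1$ and $|Mu|\le e^{-Ka}$ on the cube $|x-y|_\infty\le h$, and that $|u(y)|\ge e^{-a}$. Then $|u|\ge e^{-Ka}$ at $h^{d-\varepsilon}$ or more sites of this cube.}

{\it Proof.} Choose $I$ with $d(1-1/d)^I<\varepsilon$, and put $K=4^I$. For $0\le i\le I$ let $a_i=4^ia$ and $h_i=4^{i-I}h$. Let $V_i\ge1$ count the sites within distance $h_i$ of $y$ where $|u|\ge e^{-a_i}$. Suppose that $V_I<h^{d-\varepsilon}$.

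For $i<I$, some concentric cube $B$ of radius between $2h_i$ and $4h_i$ has at most $CV_{i+1}/h$ sites of $\partial B$ with $|u|\ge e^{-a_{i+1}}$. Apply Lemma 2(a) there with $b=2a_i$. The variation of $\varphi_r$ is at most $r^Ca_iV_{i+1}/h$.

The function $\varphi_r+b$ vanishes on all but $r^Ch^{d-\varepsilon}$ sites, and it is at least $a_i$ on $V_i$ sites. The isoperimetric inequality in a cube, applied to its level sets, bounds its variation below by $ca_iV_i^{1-1/d}$. Hence $V_{i+1}\ge r^{-C}hV_i^{1-1/d}$. Iteration gives $V_I\ge(r^{-C}h)^{d-d(1-1/d)^I}$, a contradiction. $\square$

{\bf Lemma 4.} {\it Let $0<\tau\le\sigma_0$ be fixed, $\ell_\tau=L^{1-(3d+8)\tau}$, and $L^{1-\tau}\le b\le L^{1+\tau}$. Suppose that $|u|\le1$ on $\mathbb T$ and that $|Mu|\le e^{-b}$ outside three hyperplanes $x_1={\rm const}$. Put $\varphi=\max(\log|u|,-b)$. Then all but $NL^{-\tau}$ sites $x$ satisfy}
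\begin{equation}\label{har}
\max_{|y-x|_\infty\le\ell_\tau}\varphi(y)\le\varphi(x)+bL^{-\tau}.
\end{equation}

{\it Proof.} Put $\ell=\ell_\tau$, $\Delta=bL^{-2\tau}$ and $R=L^{1-4\tau}$. Cover all but a fraction $CR/L$ of $\mathbb T$ by disjoint cubes of side $R$ that miss the hyperplanes. In each of them $u$ is a $(b-\Delta)$-solution. Let $\varphi'=\max(\varphi,\Delta-b)$. Call $x$ {\em regular} if:
\begin{itemize}
\item the cube of radius $4\ell$ about $x$ lies in one of these cubes;
\item $\varphi'_r(x)\le\varphi'(x)+\Delta$;
\item fewer than $\ell^dL^{-3d\tau}$ sites $y$ within distance $3\ell$ of $x$ have $\varphi'_r(y)>\varphi'_r(x)+\Delta$.
\end{itemize}
The first condition excludes a fraction $C(\ell/R+R/L)$ of the sites. The second excludes a fraction $r^CL^{-4\sigma_0}$, by Lemma 2(b) with gap $\Delta/(2r)$. By Lemma 2(a), summed along paths, the mean of $|\varphi'_r(y)-\varphi'_r(x)|$ over the pairs in the third condition is at most $r^C\ell b/R$. So that condition excludes a fraction
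\[
r^C(\ell/R)(b/\Delta)L^{3d\tau}=r^CL^{-2\tau}.
\]
It remains to prove (\ref{har}) at a regular $x$. Note that fewer than $\ell^dL^{-3d\tau}$ sites within $3\ell$ of $x$ have $\varphi>\varphi(x)+3\Delta$.

Put $h=\ell L^{-2\tau}/2$, and consider the cubes about $x$ of radii $\ell,\ell+h,\dots,2\ell$. For two consecutive ones, the maxima of $\varphi$ differ by at most $\Delta$. Let $y$ be a maximum point in the smaller one. If (\ref{har}) fails, then $\varphi(y)>\varphi(x)+\Delta L^\tau$. Lemma 3 therefore applies to $ue^{-\varphi(y)-\Delta}$, with $a=\Delta$ and $\varepsilon=\tau$. It gives $h^{d-\tau}\ge\ell^dL^{-3d\tau}$ sites with $\varphi\ge\varphi(y)-K\Delta>\varphi(x)+3\Delta$, a contradiction. $\square$

\smallskip

{\bf 4}. We now show that a large space of approximate solutions occupies a non-random region, and deduce (\ref{count}).

Let $L^{1-\sigma}\le b\le L^{1+\sigma}$. Let $\Pi$ be the projection that erases a fixed, possibly empty, set of coordinates in one hyperplane $x_1={\rm const}$. Let $W$ be a fixed diagonal matrix with $1\le W\le2e^{2b}$. Put
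\[
A=e^{2b}M^*\Pi M+W,\qquad\Gamma=A^{-1},\qquad
\gamma(x)=\tfrac12\log\Gamma_{xx}=\log\max_{u^*Au\le1}|u(x)| .
\]
Then $-b-C\log L\le\gamma\le0$.

Take a complex Gaussian vector with covariance $\Gamma$ and divide it by $N$. With positive probability it satisfies the hypotheses of Lemma 4 and has $|\varphi-\gamma|\le C\log L$ everywhere. Consequently (\ref{har}) holds for $\gamma$, with $2bL^{-\tau}$ on the right, for both $\tau=\sigma$ and $\tau=\sigma_0$.

{\bf Lemma 5.} $\Var\log\det A\le Cb^2L^{2d-2-8\kappa}$.

{\it Proof.} Changing one site or one bond is a perturbation of $A$ of rank at most $4$, and $1\le A\le e^{3b}$. By interlacing it changes $\log\det A$ by $O(b)$. The Efron--Stein inequality gives the bound $Cb^2L^d$, which suffices for $d\ge3$.

For $d=2$ the columns of $M$ are independent. By Cramer's rule, $\log\det A+2\gamma(x)$ does not depend on column $x$. Divide $\mathbb T$ into straight segments $P$ with between $k$ and $2k$ sites, where $k=L^{\sigma_0/3}=L^{8\kappa}$. Resample the columns $x_1,x_2,\dots$ of one segment in turn, and let $\gamma^{(i)}$ be the function $\gamma$ after $i$ steps. Each $\gamma^{(i)}$ has the law of $\gamma$. The total change of $\log\det A$ has modulus
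\[
2\Bigl|\sum_i\bigl[\gamma^{(i-1)}(x_i)-\gamma^{(i)}(x_i)\bigr]\Bigr|\le Cb+2\sum_i\mathop{\rm osc}\nolimits_P\gamma^{(i)} .
\]
By (\ref{har}) with $\tau=\sigma_0$, we have $\sum_P\langle(\mathop{\rm osc}_P\gamma)^2\rangle\le Cb^2NL^{-\sigma_0}$. The Efron--Stein inequality for the segments bounds the variance by $Cb^2N(k^{-1}+k^2L^{-\sigma_0})$, as required. $\square$

From now on $\ell=\ell_\sigma$. Partition $\mathbb T$ into boxes $E$, called {\em cells}, with sides between $\ell/2$ and $\ell$. For $W\le e^{2b}$ and $0<a\le b$ put
\[
Z_E=\log\det(1+e^{2a}\Gamma_{EE})=\log\det(A+e^{2a}1_E)-\log\det A .
\]
Call $E$ {\em filled} if $\langle Z_E\rangle\ge bL^{d-1-2\kappa}$. This is a non-random property. By Lemma 5 and Chebyshev's inequality, a filled cell has $Z_E\ge1$ with probability $1-O(L^{-4\kappa})$. In that case $\max_E\gamma\ge-a-\log N$. Using (\ref{har}) with $\tau=\sigma$, we obtain
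\begin{equation}\label{fill}
\bigl\langle\#\{x\text{ in filled cells}:\gamma(x)<-a-3bL^{-\sigma}\}\bigr\rangle\le2NL^{-\sigma}.
\end{equation}

{\it Proof of (\ref{count}).} Take $b=L^{1-\sigma}$, $a=b/10$ and $\Pi=W=1$, so that $k_L=\tr\Gamma$. By Markov's inequality it suffices to show that $\langle k_L\rangle\le L^{d-1-\kappa}$. Suppose not.

Since $0\le\Gamma\le1$, concavity gives $Z_E\ge2a\tr\Gamma_{EE}$. By translation invariance $\langle Z_E\rangle\ge2a|E|\langle k_L\rangle/N$, so every cell is filled. The same holds for $M^T$, which has the same singular values.

Let $x$ be a uniformly random site. Apply (\ref{fill}) to $M$, and to $M^T$ followed by the flip at $x$. With probability tending to one there are vectors $u,w$ of norm at most $1$ such that
\[
\|Mu\|\le e^{-b},\qquad\|(M^x)^Tw\|\le e^{-b},\qquad|u(x)|,|w(x)|\ge e^{-b/5}.
\]
This contradicts (\ref{pair}). $\square$

\smallskip

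{\bf 5}. Next we treat a single approximate solution. In this section and the next, $b=L^{1+\sigma}$ and $X$ is a cube about the origin whose size does not depend on $L$.

{\bf Lemma 6.} {\it Fix $S\subset X$ with $|S|\le3$, and put $\varepsilon=\sigma/20$. With probability tending to one, every $u$ with $\max|u|=1$ and $|Mu|\le e^{-b}$ off $S$ satisfies $|u|\ge e^{-b/10}$ at all but $NL^{-\varepsilon}$ sites.}

{\it Proof. Step 1: solutions are large on many sites.} On the event of Lemma 2, for $M$ and $M^T$, every such $u$ satisfies
\begin{equation}\label{thick}
\#\{x:|u(x)|\ge e^{-KrL}\}\ge cL^{d-\varepsilon}.
\end{equation}
So does every $w$ with $\max|w|=1$ and $M^Tw=0$ off the hyperplane $x_1=0$.

By Lemma 3 with $h=L/4$ and $a=rL$, it is enough to find one value of modulus at least $e^{-rL}$ at distance more than $L/3$ from $S$, or from the hyperplane. For $w$, such a value exists on the two hyperplanes opposite $x_1=0$, by the recursion.

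If $u$ had no such value, the recursion in each coordinate direction would give $|u|\le e^{-L}$ off $X$. Choose $1\le k\le|X|+1$ such that $|u|$ takes no value in $(e^{-(k+1)r},e^{-kr}]$. For each unit lattice vector $e$, let $x$ maximise $x\cdot e$ on the set $\{|u|>e^{-kr}\}\subset X$. Then $|Mu(x+e)|>e^{-b}$, so $x+e\in S$. These $2d\ge4$ points are distinct, which is impossible.

{\it Step 2: a non-random set of filled cells.} Let $Q=\{0\}\times[1,\ell]^{d-1}$. Apply Section 4 to $M^T$, with $\Pi$ erasing $Q$, with $W=1$ and with $a=4KrL$. The kernel $\mathcal V$ of $\Pi M^T$ has dimension at least $\ell^{d-1}$, and $\Gamma$ dominates the orthogonal projection onto it. Let $n_E$ count the singular values at least $e^{-a/2}$ of the restriction map $\mathcal V\to\ell^2(E)$. Then $Z_E\ge an_E$.

Call $E$ {\em rich} if $n_E$ is at least $\ell^{d-1}$ divided by the number of cells. The sum of $n_E$ over the other cells is less than $\dim\mathcal V$. So some $w\in\mathcal V$ with $\max|w|=1$ has modulus at most $\sqrt Ne^{-a/2}$ on all those cells. By (\ref{thick}), the rich cells cover at least $cL^{d-\varepsilon}$ sites.

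Taking expectations, the cells that are rich with probability at least $c'L^{-\varepsilon}$ cover a non-random set $\Sigma$ with $|\Sigma|\ge c'L^{d-\varepsilon}$. For these cells, by the choice of $\sigma$,
\[
\langle Z_E\rangle\ge caL^{-\varepsilon}\ell^{d-1}(\ell/L)^d\ge bL^{d-1-\kappa}.
\]
Now translate $Q$ and the cells by any $y\in\mathbb T$, and then raise $W$ to $e^{2b}$ on $S$. The translation preserves the expectation, and the change of $W$ alters $Z_E$ by $O(b)$. So the cells in $y+\Sigma$ are filled.

{\it Step 3: propagation of smallness.} Apply (\ref{fill}) for each $y$, flip at $x$, and use Markov's inequality. With probability tending to one, the following holds for all but $N^2L^{-\sigma/2}$ pairs $(y,x)$ with $x\in y+\Sigma$. There is $w$ with $\|w\|\le1$ and $|w(x)|\ge e^{-2a}$, such that
\[
|w|\le e^{-b}\text{ on }S,\qquad|(M^x)^Tw|\le e^{-b}\text{ off }y+Q .
\]
For these pairs and for every $u$ as in the lemma, (\ref{pair}) gives
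\begin{equation}\label{obs}
\varphi(x)\le\max_{y+Q}\varphi+3a,\qquad\varphi=\max(\log|u|,-b).
\end{equation}

{\it Step 4: conclusion.} Put
\[
p(s)=\frac1N\sum_y|\varphi(y+s)-\varphi(y)|=\frac2N\sum_y\bigl(\varphi(y+s)-\varphi(y)\bigr)_+ .
\]
By (\ref{obs}) and (\ref{har}), the mean of $p$ over $\Sigma$ is at most $C(a+bL^{-\sigma}+bL^{\varepsilon-\sigma/2})$. Hence $p\le p_0:=CbL^{-9\varepsilon}$ on half of $\Sigma$. By (\ref{har}), also $p(e)\le p_0$ for unit vectors $e$.

Thus $p(s-s')$ is a translation-invariant pseudometric whose balls of radius $p_0$ contain at least $cL^{d-\varepsilon}$ points. A lattice path from $0$ to $s$ contains a point $s_i$ with $4ip_0\le p(s_i)\le(4i+1)p_0$ for each $i\le p(s)/(4p_0)$. The balls about these points are disjoint. Therefore $p(s)\le Cp_0L^\varepsilon$ for all $s$, and
\[
N^{-2}\sum_{x,y}|\varphi(x)-\varphi(y)|\le CbL^{-8\varepsilon}.
\]
Restrict $y$ to the set in (\ref{thick}). We find that the fraction of sites with $\varphi(x)<-b/10$ is at most $CL^{-7\varepsilon}$. $\square$

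{\bf Lemma 7.} {\it Fix $S,S'\subset X$ with $|S'|=|S|+1\le3$. With probability tending to one, every $u$ satisfies}
\begin{equation}\label{rect}
\max_{\mathbb T}|u|\le e^b\max\Bigl(\max_{\mathbb T\setminus S}|Mu|,\ \max_{S'}|u|\Bigr).
\end{equation}

{\it Proof.} When (\ref{rect}) fails, choose a violating $u$ with $\max|u|=1$. For every realisation, choose also $w$ with $\max|w|=1$, $w=0$ on $S$, and $M^Tw=0$ off $S'$. This is possible because there are only $N-1$ equations. Make these choices measurably, and let $w^x$ be the vector chosen for $M^x$.

Let $x$ be uniformly random. By Lemma 6 for $M$ and $M^T$, outside an event of probability $o(1)$, failure of (\ref{rect}) implies $|u(x)w^x(x)|\ge e^{-b/5}$. But (\ref{pair}) bounds this product by $L^Ce^{-b}$. $\square$

\smallskip

{\bf 6}. Lemma 7 concerns systems with one equation more than there are unknowns. To pass to the square matrix $M$, we need a local algebraic fact.

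For this fact, let $X$ have side $R$. Fix any non-zero complex amplitudes on its bonds, and two distinct complex values of $q_x-z$ at each site. Configurations $\omega\in\{0,1\}^X$ carry a product measure $\pi$ with all weights at least $\rho$. Fix $e,e'$ and a length $h$. Call $p\in X$ {\em inner} if its distance from $\partial X$ exceeds $h$.

For inner $p$, formula (\ref{seg}) provides non-zero numbers $c_x$ for $M$ and $c'_x$ for $M^T$, where $x\in J(p)$. They do not depend on $\omega$. For $J\subset J(p)$, define linear forms in indeterminates $\zeta_x$ by
\[
[u]=\sum_{x\in J}c_xu(x)\zeta_x,\qquad[w]'=\sum_{x\in J}c'_xw(x)\zeta_x .
\]

{\bf Lemma 8.} {\it For each $\varepsilon>0$ there are $h\ge1/\varepsilon$ and $R_0$, depending only on $\varepsilon,\rho,d$, such that for $R\ge R_0$ the following holds outside a set of $\omega$ of measure $\varepsilon$. Let $Mu_i=0$ and $M^Tw_i=0$ $(i=1,2)$ in the interior of $X$, except on a common set of at most three sites. Then all but $\varepsilon R^d$ of the sites $p$ where $u_1w_1=u_2w_2$ are inner and admit $J\subset J(p)$ with}
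\begin{equation}\label{iso}
|J|\ge(1-\varepsilon)h,\qquad[u_1][w_1]'=[u_2][w_2]'.
\end{equation}

{\it Proof.} We use the inequality of Razborov and Viola \cite{RV}. If a real multilinear quadratic polynomial in independent uniform signs has $m$ disjoint quadratic monomials with non-zero coefficients, then it vanishes with probability at most $Cm^{-1/16}$. Complex coefficients are handled by taking a generic real projection. Each of our bits is a fair bit with probability $2\rho$ and is frozen otherwise. Hence, for $m$ large in terms of $\varepsilon$ and $\rho$, such a polynomial in $\omega$ vanishes with probability at most $\pi_0:=16^{-4/\varepsilon}$. Put $h=(2m+4)/\varepsilon$.

Let $\mathcal Q$ be the quadratic form $u_1w_1-u_2w_2$ on vectors $U=(u_1,w_1,u_2,w_2)\in\mathbb C^4$. By (\ref{seg}),
\[
U(p)=U^0+\sum_{x\in J(p)}q_xU_x,\qquad U_x=(c_xu_1,c'_xw_1,c_xu_2,c'_xw_2)(x).
\]
Call $p$ {\em active} if $J(p)$ contains $m$ disjoint pairs $x,x'$ for which $U_x$ and $U_{x'}$ are not $\mathcal Q$-orthogonal.

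If $p$ is not active, remove a maximal family of such pairs. Then remove the at most four sites whose $U_x$ is not spanned by the other remaining vectors. The vectors left span a subspace on which $\mathcal Q$ vanishes, and this is (\ref{iso}).

It therefore suffices to bound the number of active zeros of $\mathcal Q(U(p))$. Fix the three exceptional sites and a coset of $(3h\mathbb Z)^d$ with $T$ inner points. Fix also a subset $I$ of at least $\varepsilon T/2$ of these points, arranged as an ordered list. The recursion determines $U$ linearly from a vector $f\in\mathbb C^n$ of boundary values and source terms. For large $R$ we have $n\le CR^{d-1}\le\varepsilon T/4$.

Condition on the bits outside the sets $J(p)$, $p\in I$, and reveal these sets in order. We build a tree of irreducible varieties, starting from $\mathbb C^n$. At step $p$, a current variety $Y$ is kept if $\mathcal Q(U(p))$ vanishes on it identically. Otherwise it is replaced by the irreducible components of its intersection with this quadric. By B\'ezout's inequality, $\sum_Y2^{\dim Y}\deg Y$ does not increase.

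Give $Y$ a {\em mark} if it is kept and $p$ is active for some $f\in Y$. Marks are inherited by descendants. Such an $f$ can be chosen before $J(p)$ is revealed, so a mark has conditional probability at most $\pi_0$. Thus the expectation of
\[
\sum_Y2^{\dim Y}\deg Y\;\pi_0^{-{\rm marks}(Y)}
\]
at most doubles at each step.

Suppose that some $f$ has an active zero at every point of $I$. It lies along a branch with at most $n$ replacements, hence with at least $\varepsilon T/4$ marks. This has probability at most $2^{n+T}\pi_0^{\varepsilon T/4}$. Summing over $I$ gives at most $2^{-T}$. The sum over the cosets and the exceptional sites tends to zero as $R\to\infty$, and so does the fraction of sites that are not inner. $\square$

{\it Proof of (\ref{least}).} Suppose that (\ref{least}) fails with probability at least $2\beta>0$ along a sequence of $L$. Let $\eta>0$ be small in terms of $\beta$ and $\rho$, and put $\varepsilon=\eta^3/8$. Take $h$ from Lemma 8, and then a large fixed cube $X$. Constants in $O(\eta)$ will depend only on $\rho$.

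{\it Step 1: passage to a finite problem.} Condition on everything except the two-point choices $\omega$ on $X$. For each large $L$ in the sequence we can fix the conditioning so that two things hold. First, (\ref{least}) fails with conditional probability at least $\beta$. Second, (\ref{rect}) holds for $M(\omega)$ and $M(\omega)^T$, for all $\omega,S,S'$.

Fix a free ultrafilter on the sequence; inequalities between sequences are understood along it. Let $\mathcal O$ be the ring of sequences bounded by $e^{Cb}$ for some $C$. Let $\mathfrak m$ be the ideal of those bounded by $e^{-Cb}$ for every $C$. Then $\mathcal O/\mathfrak m$ is a field of characteristic zero.

Call $\omega$ {\em good} if $\|M(\omega)^{-1}\|\in\mathcal O$, and {\em bad} otherwise. The conditional laws have a limit $\pi$, and $\pi(\text{bad})\ge\beta$. For good $\omega$, let $G$ be the $X\times X$ block of $M(\omega)^{-1}$, reduced modulo $\mathfrak m$. These entries and the reduced coefficients on $X$ generate a finitely generated field, which embeds in $\mathbb C$. So we may regard them all as complex numbers, and Lemma 8 applies. The column $G(\cdot,x)$ solves $Mu=0$, and the row $G(x,\cdot)$ solves $M^Tw=0$, at interior sites other than $x$.

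Write $\omega^x,\omega^{xy},\dots$ for flipped configurations, and $\delta_x\ne0$ for the increment of $q_x$ under the flip. We have three facts.
\begin{itemize}
\item[(A)] If $\omega$ is good, then $\omega^x$ is bad exactly when $G_{xx}=-1/\delta_x$. Flipping a set $S$ gives a good configuration if $\det({\rm diag}(\delta_x^{-1})+G_{SS})\ne0$.
\item[(B)] If $\omega$ is bad, then every $\omega^x$ is good.
\item[(C)] Any two columns of $G$ are linearly independent on any three sites. The same holds for rows.
\end{itemize}
Fact (A) is the formula for the inverse under a finite-rank perturbation. For (B), suppose that both are bad. Take $u,w$ with maximum modulus $1$ and $|Mu|,|(M^x)^Tw|\le e^{-3b}$. By (\ref{rect}) with $S=\emptyset$ and $S'=\{x\}$, both have modulus at least $e^{-b}$ at $x$, contradicting (\ref{pair}). For (C), inequality (\ref{rect}) with $|S|=2$ bounds the least singular value of each $3\times2$ block of $M^{-1}$ below by $L^{-C}e^{-b}$.

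{\it Step 2: badness depends on parity.} Call a good configuration {\em fragile} if at least $\eta|X|$ of its single flips are bad. Choose $m_0=m_0(\eta)$ so that among any $m_0$ sets of density at least $\eta$, some three have an intersection of density at least $\eta^3/2$.

Let $\omega$ be good and not exceptional in Lemma 8. We claim that fewer than $m_0$ of the $\omega^x$ are fragile. Otherwise there are $x_1,x_2,x_3$ such that the $\omega^{x_i}$ are good and, for at least $\eta^3|X|/2$ sites $p$, all three $\omega^{x_ip}$ are bad. The $(p,p)$ entry of the inverse for $\omega^{x_i}$ is
\[
G_{pp}-k_iG(p,x_i)G(x_i,p),\qquad k_i=\frac{\delta_{x_i}}{1+\delta_{x_i}G_{x_ix_i}}\ne0 .
\]
By (A), the three products $k_iG(p,x_i)G(x_i,p)$ coincide at these $p$. Apply Lemma 8 twice and intersect the two sets $J$. We obtain a site $p$ and a set $J$ with $|J|\ge3$ on which the three polynomials $k_i[G(\cdot,x_i)][G(x_i,\cdot)]'$ coincide. By (C), a non-zero quadratic polynomial then has three pairwise non-proportional linear factors. This proves the claim.

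Now take $\omega$ with law $\pi$ and an independent uniform $x\in X$. The probability that $\omega$ is fragile and $\omega^x$ is good is at most $(\varepsilon+m_0/|X|)/\rho$, by the claim applied to $\omega^x$. The probability that $\omega$ is bad and $\omega^x$ is not fragile is at most $\eta/\rho$, by (B) and the definition of fragility. Consequently
\begin{equation}\label{par}
\text{Prob}\{\omega\text{ is bad and }\omega^{xy}\text{ is good}\}=O(\eta).
\end{equation}
Here $(x,y)$ may be any random pair, independent of $\omega$, whose marginals are at most twice the uniform law.

{\it Step 3: left and right null vectors are locally proportional.} Let $\omega$ be bad, and let $G^x$ belong to $\omega^x$. For $x\ne y$ the resolvent identity reads
\begin{equation}\label{res}
G^y-G^x=\delta_xG^y(\cdot,x)G^x(x,\cdot)-\delta_yG^y(\cdot,y)G^x(y,\cdot).
\end{equation}
By (A) we have $\delta_xG^x_{xx}=1$, so column $x$ of (\ref{res}) gives $G^x(\cdot,x)=\delta_yG^x(y,x)G^y(\cdot,y)$. Hence all the columns $G^x(\cdot,x)$ are non-zero multiples of one vector $u_\omega$, and $u_\omega$ has no zero entry. In the same way, the rows $G^x(x,\cdot)$ are multiples of a vector $w_\omega$ with no zero entry.

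Let $x,y,p$ be independent and uniform. By (\ref{par}), up to probability $O(\eta)$, badness of $\omega$ implies badness of $\omega^{xp}$ and $\omega^{yp}$. Then $G^x_{pp}=G^y_{pp}$, so the right side of (\ref{res}) vanishes at $(p,p)$. Its four factors solve the equations for $\omega$ off $\{x,y\}$. Lemma 8 gives, again up to probability $O(\eta)$,
\[
\delta_x[G^y(\cdot,x)][G^x(x,\cdot)]'=\delta_y[G^y(\cdot,y)][G^x(y,\cdot)]'.
\]
By (C), all four forms are non-zero, and the two column forms are not proportional. Unique factorisation shows that $[u_\omega]$ is proportional to $[w_\omega]'$. In other words,
\begin{equation}\label{ratio}
\frac{c_su_\omega(s)}{c'_sw_\omega(s)}\quad\text{is constant on at least }(1-\varepsilon)h\text{ sites }s\in J(p).
\end{equation}

{\it Step 4: contradiction.} Choose an inner $p$ uniformly, and three distinct uniform sites $s_1,s_2,s_3\in J(p)$. A double flip changes probabilities by a factor at most $\rho^{-2}$. So, by (\ref{par}) and (\ref{ratio}), the following has probability at least $\beta-O(\eta)>0$. The configurations $\omega$, $\omega^{s_1s_2}$, $\omega^{s_1s_3}$, $\omega^{s_2s_3}$ are all bad, and for each of the first three the ratio in (\ref{ratio}) is the same at $s_1,s_2,s_3$.

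Let $G$ and the increments $\delta$ now belong to the good configuration $\omega^{s_1}$, and write $G_{ij}=G(s_i,s_j)$. Its flips at $s_1,s_2,s_3$ are the first three bad configurations. Hence $G_{ii}=-1/\delta_{s_i}$, and the vectors $u,w$ of the $i$th of them are $G(\cdot,s_i)$ and $G(s_i,\cdot)$. So all the $G_{ij}$ are non-zero, and
\[
G_{ji}/G_{ij}=\chi_j/\chi_i,\qquad\chi_i=c'_{s_i}/c_{s_i}.
\]
For $S=\{s_1,s_2,s_3\}$ we obtain
\[
\det({\rm diag}(\delta_s^{-1})+G_{SS})=G_{12}G_{23}G_{31}+G_{21}G_{32}G_{13}=2G_{12}G_{23}G_{31}\ne0 .
\]
By (A), flipping $S$ in $\omega^{s_1}$ gives a good configuration. But that configuration is $\omega^{s_2s_3}$, which is bad. This proves (\ref{least}), the Proposition and the Theorem. $\square$

\smallskip

{\bf 7}. We close with two consequences and with the limits of the result.

First, the Theorem extends to a class of models without site disorder. Let $d\ge2$ and $q_x\equiv q$. Let all the amplitudes be independent, satisfy (ii) and (iii), and have laws invariant under $t\mapsto-t$. The random-sign model $t_{x,x+e}=\pm e^{g\cdot e}$ is an example. Multiply the rows of $M$ by independent uniform signs. This preserves the singular values and the law of the amplitudes, and it produces an independent diagonal $\pm(q-z)$. For $z\ne q$ the Theorem applies to the new matrix at energy zero. Thus $F_L(z)\to F(z)$ for $z\ne q$, and $\nu_L\to\nu$ in probability as in Section 2.

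Second, consider the site-random model with a bounded, real, non-constant potential, for instance a binary alloy. Let $\Phi$ be the logarithmic potential of the density of states at $g=0$. The moments $\int\zeta^kd\nu$ are sums over closed paths in $\mathbb Z^d$, so they do not depend on $g$. If $\nu$ is carried by the real axis, it therefore equals that density of states, and $F=\Phi$. In view of (\ref{a}), a positive fraction of the eigenvalues is non-real whenever
\[
\max_j|g_j|>\inf_z\Phi(z).
\]
This is the counterpart of the one-dimensional criterion in \cite{GK}. For $d\ge2$ we claim only that it is sufficient.

Compared with \cite{GK}, we need independence in place of stationarity, and fractional moments in place of logarithmic ones. Section 6 gives no rate, so we obtain convergence in probability and not almost surely. We have not treated general random hopping with constant $q$, nor dependent amplitudes on a bond when $d=2$. The geometry of the support of $\nu$ is also outside the scope of this paper.

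\end{document}
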